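\documentclass{article}

\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}

\title{Worst-case sharp bounds for the expected maximal error of balanced truncation and singular perturbation approximation with additive L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}
\maketitle

\begin{abstract}
Balanced truncation (BT) and singular perturbation approximation (SPA) reduce the dimension of asymptotically stable linear systems driven by square integrable, mean zero L\'evy noise. The available error bounds concern a fixed time or a time average. For zero initial states and a cut between two distinct Hankel singular values, we bound the expected maximum of the output error on $[0,T]$. The bounds depend only on the neglected Hankel singular values, the reduced order, $T$, the traces of the full and reduced drift matrices, and a moment of the jumps. Over all systems and noises with given bounds on these data, they are attained up to a factor that depends only on the order of that moment. For SPA we also bound the root mean square error at a fixed time by the sum of the neglected Hankel singular values times $2\sqrt{2|\tr A|}$, where $A$ is the drift matrix. The constant in this bound is optimal.
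\end{abstract}

\paragraph{Keywords:} model order reduction, balanced truncation, singular perturbation approximation, L\'evy process, maximal inequality, a priori error bound.

\paragraph{AMS Subject Classifications}
Primary 93A15, 93E03, 60G51. Secondary 60E15, 15A24.

\section{Introduction}

Discretised evolution equations are often too large to be simulated repeatedly. Model order reduction (MOR) replaces them by small systems with nearly the same output. Two standard methods for stable linear control systems are balanced truncation (BT) \cite{moore} and singular perturbation approximation (SPA) \cite{spa}. For both, the $\mathcal H_\infty$-error is at most twice the sum of the neglected Hankel singular values (HSVs), see \cite{antoulas,spa}. Bounds for the impulse response error of truncated realisations go back to \cite{gcp}.

Redmann and Freitag \cite{rf} adapted the two methods to
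\begin{equation}\label{sys}
dx(t)=Ax(t)\,dt+B\,dM(t),\quad x(0)=0,\qquad y(t)=Cx(t).
\end{equation}
Here $A\in\R^{n\times n}$ is asymptotically stable, $B\in\R^{n\times m}$, $C\in\R^{p\times n}$, and $M$ is a square integrable L\'evy process with mean zero. Let $\sigma_1\ge\dots\ge\sigma_n>0$ be the HSVs, let $\sigma_r>\sigma_{r+1}$, and let $y_r$ be the output of the reduced order model (ROM) of order $r$. The main theorems of \cite{rf} have the form
\begin{equation}\label{old}
\sup_{t\in[0,T]}\E\|y(t)-y_r(t)\|\le\epsilon=\big(\tr(\Sigma_2\mathcal W)\big)^{1/2},\qquad \Sigma_2=\diag(\sigma_{r+1},\dots,\sigma_n).
\end{equation}
The number $\epsilon$ is the $\mathcal H_2$-error weighted by the covariance of the noise. The matrix $\mathcal W$ contains the solution of a Sylvester equation that couples the full system to the ROM.

Becker, Hartmann, Redmann and Richter \cite{bhrr} extended this theory to Hilbert spaces, controls and nonzero initial states. They bound the error at fixed times and in $L^2$ with respect to time. Optimisation based ROMs for (\ref{sys}) are studied in \cite{rf2}. Weighted traces as in (\ref{old}) also occur for deterministic systems with nonzero initial states \cite{bgm,dhq}, where a priori bounds are known for a modified ROM \cite{sv}.

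Two questions remain. First, the supremum in (\ref{old}) is outside the expectation, whereas peak loads and other functionals of the whole trajectory require it inside. Secondly, (\ref{old}) does not say how large $\mathcal W$ can be, so it does not turn a list of HSVs into a guaranteed accuracy. We address both by estimating
\begin{equation}\label{maxerr}
\mathcal E_T:=\Big(\E\sup_{t\in[0,T]}\|y(t)-y_r(t)\|^2\Big)^{1/2}.
\end{equation}
Let $A_r$ be the drift matrix of the ROM and let $\tau\ge\max\{|\tr A|,|\tr A_r|\}$. Fix $q>2$ and let $\mu_q\in[0,\infty]$ be the normalised $q$th moment of the jumps, defined in (\ref{mu}). It vanishes for Wiener noise. With $\sigma_k=0$ for $k>n$, put
\begin{equation}\label{Psi}
\begin{split}
\Psi(\theta):={}&\theta\sqrt\tau\,\big(\min\{r,\tau T\}+\log(1+\tau T)\big)^{1/2}
+\Big(\tau\sum_{r<k\le r+\tau T}\sigma_k^2\Big)^{1/2}\\
&+\theta\tau\min\{T^{1/2},\mu_qT^{1/q}\}.
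\end{split}
\end{equation}
We prove that, with a constant $\kappa_q$ depending only on $q$,
\begin{equation}\label{new}
\mathcal E_T\le\kappa_q\Psi(\sigma_{r+1})\ \text{ for BT},\qquad
\mathcal E_T\le\kappa_q\Psi(\sigma_{r+1}+\dots+\sigma_n)\ \text{ for SPA}.
\end{equation}
We also prove matching lower bounds. Thus (\ref{new}) gives the order of the worst-case error in all its parameters simultaneously, when the retained HSVs and the numbers of inputs and outputs are unrestricted. Beyond the quantities in (\ref{Psi}), there is no dependence on $n$, on the frequencies of $A$, on its stability margin or on the gap $\sigma_r-\sigma_{r+1}$. The total damping $\tau$ may, however, grow with $n$.

The growth $\sqrt{\log(1+\tau T)}$ is known for a scalar Ornstein--Uhlenbeck process with Wiener noise \cite{gp}. We know of no earlier bound for (\ref{maxerr}) in terms of HSVs. Our proofs use the dilation argument of Hausenblas and Seidler \cite{hs}, the Fuk--Nagaev inequality of Einmahl and Li \cite{el}, and an energy functional that Redmann \cite{redmann} used for SPA.

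\paragraph{Motivational example}
For $\sigma>1$ consider
\begin{equation}\label{motiv}
A=\begin{pmatrix}-\frac1{2\sigma}&\frac1{\sigma-1}\\[2pt]-\frac1{\sigma-1}&-\frac12\end{pmatrix},\qquad
B=\begin{pmatrix}1\\1\end{pmatrix},\qquad C=\begin{pmatrix}1&-1\end{pmatrix},
\end{equation}
driven by a compensated Poisson process of rate one. Both Gramians equal $\diag(\sigma,1)$, and $|\tr A|\le1$. For SPA with $r=1$, Theorem \ref{thm:spa} below gives $\epsilon\le2\sqrt2$ for every $\sigma$. On the other hand $CB=0$, while the ROM has $C_rB_r=(\sigma+1)/(\sigma-1)$. The error has a jump of this size whenever $M$ jumps. Hence
\[
\E\sup_{t\in[0,1]}|y(t)-y_r(t)|\ge\frac{1-\e^{-1}}2\cdot\frac{\sigma+1}{\sigma-1}\to\infty\qquad(\sigma\downarrow1).
\]
So $\epsilon$ alone does not control the trajectories. The example also shows that $\tr A_r$ cannot be omitted from the condition on $\tau$ for SPA.

Section \ref{sec:bounds} contains a bound for an arbitrary stable ROM, followed by the bounds for BT and SPA. In Section \ref{sec:osc} we construct balanced systems and study fast oscillators. They are used in Section \ref{sec:sharp} to prove sharpness. Two auxiliary estimates are proved in the appendices.

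\section{Maximal errors for linear systems with additive L\'evy noise}\label{sec:bounds}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the nuclear norm. The symbol $\kappa$ denotes a positive universal constant, and $\kappa_q$ one that depends only on $q$. Their values may change between occurrences.

\subsection{Noise, balancing and reduced order models}

\paragraph{Noise}
Let $\mathcal Q_M=\E[M(1)M(1)^T]$ and let $\nu$ be the L\'evy measure of $M$. For $q>2$ we define
\begin{equation}\label{mu}
\mu_q:=\sup\Big\{\Big(\int|v^Tz|^q\,\nu(dz)\Big)^{1/q}:\ v^T\mathcal Q_Mv\le1\Big\}\in[0,\infty].
\end{equation}
Write $\mathcal Q_M=GG^T$ with $G$ of full column rank. Then $M=G\tilde M$ for a L\'evy process $\tilde M$ with identity covariance and the same $\mu_q$. Absorbing $G$ into the input matrices, we assume $\mathcal Q_M=I$ in all proofs. Minkowski's inequality in $L^{q/2}(\nu)$ then gives, if $\mu_q<\infty$,
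\begin{equation}\label{mink}
\Big(\int\|Xz\|^q\,\nu(dz)\Big)^{1/q}\le\mu_q\|X\|_F\qquad\text{for every matrix }X\text{ with }m\text{ columns}.
\end{equation}

\paragraph{Balancing}
The Gramians of \cite{rf} solve
\[
AP+PA^T=-B\mathcal Q_MB^T,\qquad A^TQ+QA=-C^TC.
\]
\emph{Throughout, $A$ is asymptotically stable, $P,Q>0$ and $1\le r<n$.} The HSVs are the square roots of the eigenvalues of $PQ$. A change of basis leaves $y$ and $\tr A$ unchanged, so we take the system to be balanced, $P=Q=\Sigma=\diag(\sigma_1,\dots,\sigma_n)$. The diagonals of the Lyapunov equations show that
\begin{equation}\label{rows}
\|e_k^T\Sigma^{-1/2}B\|^2=\|e_k^T\Sigma^{-1/2}C^T\|^2=-2a_{kk},\qquad k=1,\dots,n,
\end{equation}
where $A=(a_{ij})$ and $e_k$ is the $k$th unit vector. We partition after the first $r$ coordinates:
\[
A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},\quad
B=\begin{pmatrix}B_1\\B_2\end{pmatrix},\quad
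C=\begin{pmatrix}C_1&C_2\end{pmatrix},\quad
x=\begin{pmatrix}x_1\\x_2\end{pmatrix},
\]
and $\Sigma=\diag(\Sigma_1,\Sigma_2)$. A ROM is a system
\begin{equation}\label{rom}
dx_r(t)=A_rx_r(t)\,dt+B_r\,dM(t),\quad x_r(0)=0,\qquad y_r(t)=C_rx_r(t)
\end{equation}
with $A_r\in\R^{r\times r}$ asymptotically stable. Its error kernel is $h(t)=C\e^{At}B-C_r\e^{A_rt}B_r$. By Ito's isometry,
\begin{equation}\label{eps}
\epsilon^2:=\int_0^\infty\|h(t)\mathcal Q_M^{1/2}\|_F^2\,dt=\sup_{t\ge0}\E\|y(t)-y_r(t)\|^2.
\end{equation}
For BT and SPA this is the number $\epsilon$ in (\ref{old}).

\paragraph{BT and SPA}
As in \cite{rf}, BT is the choice $(A_r,B_r,C_r)=(A_{11},B_1,C_1)$. SPA is the choice $(\bar A,B_1,\bar C)$, where
\[
\bar A=A_{11}-A_{12}A_{22}^{-1}A_{21},\qquad\bar C=C_1-C_2A_{22}^{-1}A_{21}.
\]
Unlike deterministic SPA, it keeps $B_1$ and has no feedthrough term. We use the following classical facts, see \cite[Theorem 7.9]{antoulas} and \cite{spa}.

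\begin{lem}\label{lem:classical}
If $\sigma_r>\sigma_{r+1}$, then $A_{11}$, $A_{22}$ and $\bar A$ are asymptotically stable. The systems $(A_{11},B_1,C_1)$ and $(\bar A,B_1-A_{12}A_{22}^{-1}B_2,\bar C)$ are balanced with Gramian $\Sigma_1$.
\end{lem}

\subsection{A general bound for the maximal error}

In this subsection (\ref{rom}) is an arbitrary ROM and $\tau\ge\max\{|\tr A|,|\tr A_r|\}$. The error system has state $\zeta=(x_1,x_2,x_r)$ and coefficients
\[
A_e=\diag(A,A_r),\qquad B_e=\begin{pmatrix}B\\B_r\end{pmatrix},\qquad C_e=\begin{pmatrix}C&-C_r\end{pmatrix}.
\]
Let $Q_e$ be its observability Gramian, so that $\|Q_e^{1/2}B_e\|_F=\epsilon$. The largest output that a state $v$ produces without further noise is the seminorm
\[
|v|_*:=\sup_{s\ge0}\|C_e\e^{A_es}v\|.
\]
We begin with an estimate that is efficient on short intervals.

\begin{prop}\label{prop:short}
For all $v\in\R^{n+r}$ and $T>0$,
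\begin{equation}\label{short}
|v|_*\le2\sqrt\tau\,\|Q_e^{1/2}v\|\qquad\text{and}\qquad\mathcal E_T\le4\epsilon\sqrt{\tau T}.
\end{equation}
\end{prop}

\begin{proof}
Write $Q_e=L^TL$ with $L$ of full row rank. The kernel of $L$ is the unobservable subspace. It is invariant under $A_e$ and contained in $\ker C_e$. Hence there are matrices $\hat A,\hat C$ with $LA_e=\hat AL$ and $C_e=\hat CL$. The Lyapunov equation for $Q_e$ becomes
\[
\hat A+\hat A^T=-\hat C^T\hat C,
\]
so $\e^{\hat At}$ is a contraction. The eigenvalues of $\hat A$, with multiplicities, are among those of $A_e$. Therefore $\|\hat C\|_F^2=2|\tr\hat A|\le4\tau$. Since $C_e\e^{A_es}=\hat C\e^{\hat As}L$, the first inequality follows.

For the second we argue as in \cite{hs}. By Sz.-Nagy's dilation theorem, $\e^{\hat At}=\iota^*U(t)\iota$ for $t\ge0$, where $\iota$ is an isometry into a Hilbert space and $U$ is a strongly continuous unitary group on it. Thus
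\[
y(t)-y_r(t)=\hat C\iota^*U(t)\int_0^tU(-s)\iota LB_e\,dM(s).
\]
The integral is a martingale whose second moment at time $T$ is $T\epsilon^2$. Doob's inequality gives $\mathcal E_T^2\le4\tau\cdot4T\epsilon^2$.
\end{proof}

On long intervals we also need to control the future effect of the state that the noise has already built up. This is where the neglected HSVs enter. Let $P_e(t)=\int_0^t\e^{A_es}B_eB_e^T\e^{A_e^Ts}ds$ be the covariance of $\zeta(t)$.

\begin{lem}\label{lem:D}
Let $\tau T\ge1$. There is a matrix $D$ such that $|v|_*\le\|Dv\|$ for all $v\in\im P_e(T)$ and
\[
\tr\big(DP_e(T)D^T\big)\le\Gamma^2:=4r\epsilon^2+32\tau\sum_{r<k\le r+\tau T}\sigma_k^2.
\]
\end{lem}

\begin{proof}
Put $S=P_e(T)^{1/2}$. Let $E_1$ select the $2r$ coordinates $(x_1,x_r)$ and let $E_2$ select $x_2$. Let $\Pi$ be the orthogonal projection onto $(\ker E_1S)^\perp$, which has rank at most $2r$. For $v\in\im S$ put $w=S^+v$, with $S^+$ the pseudoinverse, and split
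\[
v=S\Pi w+S(I-\Pi)w.
\]
Since $\|C_e\e^{A_es}S\|_F^2=\int_s^{s+T}\|h(t)\|_F^2dt\le\epsilon^2$, we have $|S\Pi w|_*\le\epsilon\|\Pi w\|$. The second summand has only an $x_2$-component, and the corresponding diagonal block of $Q_e$ is $\Sigma_2$. So (\ref{short}) gives
\[
|S(I-\Pi)w|_*\le2\sqrt\tau\,\|\Sigma_2^{1/2}E_2S(I-\Pi)w\|.
\]
It follows that $|v|_*\le\|Dv\|$ for
\[
D=\begin{pmatrix}\sqrt2\,\epsilon\,\Pi\\ \sqrt{8\tau}\,\Sigma_2^{1/2}E_2S(I-\Pi)\end{pmatrix}S^+ .
\]

Let $P(T)\le\Sigma$ be the covariance of $x(T)$ and put $\pi_k=P(T)_{kk}/\sigma_k\in[0,1]$. As $S^+S$ and $I-\Pi$ are orthogonal projections,
\[
\tr\big(DP_e(T)D^T\big)=\|DS\|_F^2\le4r\epsilon^2+8\tau\sum_{k>r}\sigma_k^2\pi_k.
\]
From $A^T\Sigma^{-1}+\Sigma^{-1}A\le0$ and (\ref{rows}) we obtain
\[
\sum_{k=1}^n\pi_k=\int_0^T\|\Sigma^{-1/2}\e^{As}B\|_F^2\,ds\le T\|\Sigma^{-1/2}B\|_F^2\le2\tau T\le4\lfloor\tau T\rfloor.
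\]
The HSVs are nonincreasing, and so
\[
\sum_{k>r}\sigma_k^2\pi_k\le\sum_{r<k\le r+4\lfloor\tau T\rfloor}\sigma_k^2\le4\sum_{r<k\le r+\tau T}\sigma_k^2.\qedhere
\]
\end{proof}

We can now move the supremum in (\ref{old}) inside the expectation.

\begin{thm}\label{thm:general}
Let (\ref{rom}) be any asymptotically stable ROM, let $\epsilon$ be given by (\ref{eps}), and let $\tau\ge\max\{|\tr A|,|\tr A_r|\}$. Then for all $T>0$ and $q>2$,
\[
\mathcal E_T\le\kappa_q\Psi(\epsilon/\sqrt\tau).
\]
\end{thm}

\begin{proof}
If $\epsilon=0$, or $\tau T\le r$, or $\mu_qT^{1/q}\ge T^{1/2}$, the claim follows from (\ref{short}). We exclude these cases. Then Lemma \ref{lem:D} applies and $\mu_q<\infty$. Set
\[
N=\lceil\tau T\epsilon^2/\Gamma^2\rceil,\qquad\delta=T/N,
\]
so that $\tau\delta\epsilon^2\le\Gamma^2$. If $N=1$, then (\ref{short}) gives $\mathcal E_T\le4\Gamma$ and we are done. Otherwise
\begin{equation}\label{N}
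N\le2\tau T\epsilon^2/\Gamma^2\le\tau T.
\end{equation}

Divide $[0,T]$ into $N$ intervals of length $\delta$. Fix one of them, $[t_0,t_0+\delta]$, and a finite subset $\mathcal T$ of it. Equip $(\R^p)^{\mathcal T}$ with the norm $\|(u_t)\|_\infty=\max_t\|u_t\|$ and consider
\[
X=\big(y(t)-y_r(t)\big)_{t\in\mathcal T}=\int_0^TH(s)\,dM(s),\qquad
H(s)z=\big(1_{\{s\le t\}}h(t-s)z\big)_{t\in\mathcal T}.
\]
We estimate the three quantities that occur in Proposition \ref{prop:fn}.

\emph{Mean.} On the interval, the error is $C_e\e^{A_e(t-t_0)}\zeta(t_0)$ plus a process with the law of the error on $[0,\delta]$. Since $P_e(t_0)\le P_e(T)$, we have $\zeta(t_0)\in\im P_e(T)$ almost surely. Lemma \ref{lem:D} and (\ref{short}) give
\[
\E\|X\|_\infty\le\E\|D\zeta(t_0)\|+4\epsilon\sqrt{\tau\delta}\le5\Gamma.
\]

\emph{Variances.} A linear functional of norm at most one has the form $f(u)=\sum_tv_t^Tu_t$ with $\sum_t\|v_t\|\le1$. By (\ref{eps}) and the triangle inequality, $\E f(X)^2\le\epsilon^2$.

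\emph{Jumps.} For every $s$ we have
\[
\|H(s)z\|_\infty\le|B_ez|_*\le2\sqrt\tau\,\|Q_e^{1/2}B_ez\|.
\]
Moreover $H(s)=0$ for $s>t_0+\delta$. For $s\le t_0$ the vector $\e^{A_e(t_0-s)}B_ez$ lies in $\im P_e(T)$, so $\|H(s)z\|_\infty\le\|D\e^{A_e(t_0-s)}B_ez\|$. Therefore
\[
\int_0^T\|H(s)z\|_\infty^2\,ds\le4\tau\delta\|Q_e^{1/2}B_ez\|^2+\int_0^T\|D\e^{A_es}B_ez\|^2ds.
\]
The right side equals $\|Gz\|^2$ for a matrix $G$ with $\|G\|_F^2\le4\tau\delta\epsilon^2+\Gamma^2\le5\Gamma^2$. H\"older's inequality, (\ref{mink}) and (\ref{N}) yield
\begin{align*}
\int_0^T\!\!\int\|H(s)z\|_\infty^q\,\nu(dz)\,ds
&\le\int\big(2\sqrt\tau\,\|Q_e^{1/2}B_ez\|\big)^{q-2}\|Gz\|^2\,\nu(dz)\\
&\le5\Gamma^2(2\sqrt\tau\,\epsilon)^{q-2}\mu_q^q\le\frac{5b^q}{2N},
\end{align*}
where $b=2\epsilon\sqrt\tau\,\mu_qT^{1/q}$.

Apply Proposition \ref{prop:fn}, and let $\mathcal T$ increase to a dense subset of the interval that contains its endpoints. The paths are c\`adl\`ag. Summing over the $N$ intervals, we find that $Z=\sup_{t\le T}\|y(t)-y_r(t)\|$ satisfies
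\[
\Prob(Z>10\Gamma+u)\le N\e^{-u^2/(3\epsilon^2)}+\kappa_q(b/u)^q,\qquad u>0.
\]
Each summand may be replaced by its minimum with one. Integrating against $2u\,du$ and using $q>2$, we obtain
\[
\E(Z-10\Gamma)_+^2\le3\epsilon^2(1+\log N)+\kappa_qb^2.
\]
The claim follows from $N\le\tau T$ and the definition of $\Gamma$.
\end{proof}

Theorem \ref{thm:general} can be used with the computed value of $\epsilon$ from \cite{rf}. It also applies to stable ROMs obtained in other ways, for instance as in \cite{rf2}.

\subsection{A priori bounds for BT and SPA}

It remains to estimate $\epsilon$ without solving a Sylvester equation. For BT we use the following auxiliary estimate, which is proved in Appendix \ref{app:bt}.

\begin{lem}\label{lem:bt}
If $\sigma_r>\sigma_{r+1}$, then BT satisfies $\epsilon\le\kappa\,\sigma_{r+1}\sqrt{|\tr A|}$.
\end{lem}

\begin{thm}\label{thm:bt}
Let $\sigma_r>\sigma_{r+1}$, let $y_r$ be obtained by BT, and let $\tau\ge|\tr A|$. Then for all $T>0$ and $q>2$,
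\[
\mathcal E_T\le\kappa_q\Psi(\sigma_{r+1}).
\]
\end{thm}

\begin{proof}
By (\ref{rows}) all $a_{kk}$ are nonpositive, so $|\tr A_{11}|\le|\tr A|\le\tau$. Insert Lemma \ref{lem:bt} into Theorem \ref{thm:general}.
\end{proof}

\begin{thm}\label{thm:spa}
Let $\sigma_r>\sigma_{r+1}$ and let $y_r$ be obtained by SPA. Put $\tau_k=|a_{11}|+\dots+|a_{kk}|$, in balanced coordinates. Then
\begin{equation}\label{spaeps}
\sup_{t\ge0}\big(\E\|y(t)-y_r(t)\|^2\big)^{1/2}
\le2\sum_{\substack{k>r\\ \sigma_k>\sigma_{k+1}}}\sigma_k\sqrt{2\tau_k}
\le2\sqrt{2|\tr A|}\sum_{k>r}\sigma_k.
\end{equation}
If $\tau\ge\max\{|\tr A|,|\tr\bar A|\}$, then for all $T>0$ and $q>2$,
\[
\mathcal E_T\le\kappa_q\Psi(\sigma_{r+1}+\dots+\sigma_n).
\]
\end{thm}

\begin{proof}
Suppose first that $\Sigma_2=\sigma I$. We claim that every $v=(v_1,v_2)\in\R^n$ satisfies
\begin{equation}\label{onestep}
\int_0^\infty\|C\e^{At}v-\bar C\e^{\bar At}v_1\|^2dt\le4\sigma^2\,v^T\Sigma^{-1}v.
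\end{equation}
Let $\xi(t)=\e^{At}v$, $\xi_r(t)=\e^{\bar At}v_1$ and $g=-A_{22}^{-1}A_{21}\xi_r$. Following \cite{redmann}, we use sums and differences of the states,
\[
z_\pm=\xi\pm\begin{pmatrix}\xi_r\\0\end{pmatrix},\qquad w_\pm=\xi\pm\begin{pmatrix}\xi_r\\g\end{pmatrix}.
\]
Then $\dot z_\pm=Aw_\pm$, the lower block of $Aw_\pm$ is $\dot\xi_2$, and $Cw_-=C\xi-\bar C\xi_r$. The Lyapunov equations give
\begin{align*}
\frac d{dt}\,z_-^T\Sigma z_-&=2w_-^T\Sigma Aw_-+2\sigma g^T\dot\xi_2=-\|Cw_-\|^2+2\sigma g^T\dot\xi_2,\\
\frac d{dt}\,z_+^T\Sigma^{-1}z_+&=2w_+^T\Sigma^{-1}Aw_+-2\sigma^{-1}g^T\dot\xi_2\le-2\sigma^{-1}g^T\dot\xi_2.
\end{align*}
Add $\sigma^2$ times the second line to the first and integrate. Since $z_-(0)=(0,v_2)$ and $z_+(0)=(2v_1,v_2)$, we get
\[
\int_0^\infty\|Cw_-\|^2dt\le4\sigma^2v_1^T\Sigma_1^{-1}v_1+2\sigma\|v_2\|^2,
\]
which implies (\ref{onestep}).

In general, let $n=n_0>n_1>\dots>n_d=r$ be the indices $k\ge r$ with $\sigma_k>\sigma_{k+1}$. Let $A^{(j)}$ and $C^{(j)}$ be the SPA matrices of order $n_j$, with $A^{(0)}=A$ and $C^{(0)}=C$. Let $B^{(j)}$ consist of the first $n_j$ rows of $B$. By Lemma \ref{lem:classical}, $A^{(j)}$ and $C^{(j)}$ belong to a stable balanced system with Gramian $\Sigma^{(j)}=\diag(\sigma_1,\dots,\sigma_{n_j})$. Its input matrix need not be $B^{(j)}$, but the input matrix does not occur in (\ref{onestep}). Block elimination can be carried out in stages, so one SPA step for this system produces $A^{(j+1)}$ and $C^{(j+1)}$.

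We apply (\ref{onestep}) to each column of $B^{(j)}$ and use (\ref{rows}):
\[
\int_0^\infty\big\|C^{(j)}\e^{A^{(j)}t}B^{(j)}-C^{(j+1)}\e^{A^{(j+1)}t}B^{(j+1)}\big\|_F^2\,dt
\le4\sigma_{n_j}^2\big\|(\Sigma^{(j)})^{-1/2}B^{(j)}\big\|_F^2=8\sigma_{n_j}^2\tau_{n_j}.
\]
The differences on the left sum to $h$. The triangle inequality and (\ref{eps}) give (\ref{spaeps}). The last assertion follows from Theorem \ref{thm:general}.
\end{proof}

For the Galerkin approximation of the damped wave equation in \cite{rf}, the matrix $A$ consists of $n/2$ blocks $\left(\begin{smallmatrix}0&k\\-k&-\alpha\end{smallmatrix}\right)$. Theorem \ref{thm:bt} applies with $\tau=\alpha n/2$, once any unreachable or unobservable states have been removed.

\section{Balanced systems and oscillators driven by noise}\label{sec:osc}

This section provides the building blocks for the lower bounds. We write $W$ for a standard Wiener process of the appropriate dimension. For $M=W$ we have
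\[
y(t)-y_r(t)=h(0)W(t)+\int_0^th'(t-s)W(s)\,ds.
\]
Hence $\E\sup_{t\le T}\|y(t)-y_r(t)\|$ is continuous in the coefficient matrices, whether or not they are stable. We use this when passing to limits of systems.

\subsection{A family with explicit reduced models}

For a positive diagonal matrix $\Sigma$ and a vector $\beta$ let
\[
\mathcal C(\beta)=\Big(\frac{\beta_i\beta_j}{\sigma_i+\sigma_j}\Big)_{i,j}=\int_0^\infty\e^{-\Sigma t}\beta\beta^T\e^{-\Sigma t}dt.
\]
Such matrices are familiar from balanced canonical forms \cite{ober}. We have $\mathcal C(\beta)\ge0$ and $\mathcal C(\beta)\Sigma+\Sigma\,\mathcal C(\beta)=\beta\beta^T$. A principal block is positive definite if its $\sigma_i$ are distinct and its $\beta_i$ are nonzero.

Let $R>s_1>\dots>s_\ell>0$, $\eta>0$ and $c\in\R^d\setminus\{0\}$. Let $F\in\R^{d\times d}$ satisfy $F+F^T=-cc^T-\gamma I$, where either $\gamma>0$, or $\gamma=0$ and $d=1$. With $\Sigma=\diag(RI_d,s_1,\dots,s_\ell)$ and $\beta=(\sqrt R\,c,\eta,\dots,\eta)$, define
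\begin{equation}\label{family}
A=-\mathcal C(\beta)+\begin{pmatrix}F+\frac12cc^T&0\\0&0\end{pmatrix},\qquad
B=C^T=\left[\beta,\ \sqrt{\gamma R}\begin{pmatrix}I_d\\0\end{pmatrix}\right].
\end{equation}

\begin{prop}\label{prop:family}
For $\mathcal Q_M=I$, the system (\ref{family}) is asymptotically stable and balanced with Gramian $\Sigma$. Its SPA of order $d$ is
\[
\bar A=F+\tfrac12(1-\rho^2)cc^T,\qquad B_1=\sqrt R\,[c,\sqrt\gamma I],\qquad\bar C=\sqrt R\,[\rho c,\sqrt\gamma I]^T,
\]
where $\rho=\prod_j\frac{R-s_j}{R+s_j}$. In particular $|\tr\bar A|\le|\tr F|$. As $\eta\to0$, we have $A\to\diag(F,0)$ and $B_2=C_2^T\to0$. As $R\to\infty$, we have $R(1-\rho)\to2\sum_js_j$.
\end{prop}

\begin{proof}
The matrix $A+A^T=-2\mathcal C(\beta)-\diag(\gamma I_d,0)$ is negative definite. Both Lyapunov equations follow by substitution. If $k$ is the last index, then
\begin{align*}
\frac1{\sigma_i+\sigma_j}-\frac{2\sigma_k}{(\sigma_i+\sigma_k)(\sigma_j+\sigma_k)}
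&=\frac1{\sigma_i+\sigma_j}\cdot\frac{\sigma_i-\sigma_k}{\sigma_i+\sigma_k}\cdot\frac{\sigma_j-\sigma_k}{\sigma_j+\sigma_k},\\
1-\frac{2\sigma_k}{\sigma_i+\sigma_k}&=\frac{\sigma_i-\sigma_k}{\sigma_i+\sigma_k}.
\end{align*}
So eliminating this coordinate multiplies each remaining $\beta_i$ by $(\sigma_i-\sigma_k)/(\sigma_i+\sigma_k)$, both in $\mathcal C(\beta)$ and in the first row of $C$. The other terms of $A$ and $C$ are unchanged. After $\ell$ eliminations we obtain the stated ROM. The remaining assertions are immediate.
\end{proof}

Take $d=1$, $\gamma=0$, $F=-a$ and $c=\sqrt{2a}$, and drop the zero input and output. Letting first $\eta\to0$ and then $R\to\infty$, the scalar error kernel of SPA has the locally uniform limits
\begin{equation}\label{kernel}
h(t)\to2aR\big(\e^{-at}-\rho\,\e^{-\rho^2at}\big)\to4a(1-2at)\e^{-at}\sum_js_j.
\end{equation}

\subsection{Fast oscillations}

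Fast oscillators with unrelated frequencies come almost into phase within a short time. Their amplitudes then add up, whereas at a fixed time only their variances do.

\begin{lem}\label{lem:osc}
Let $\Omega$ be real and skew-symmetric, fix a vector $v$, and put $|\xi|_\Omega=\sup_{u\ge0}|v^T\e^{\Omega u}\xi|$.
\begin{itemize}
\item[(a)] Let $d\xi_\lambda=(\lambda\Omega+F_0)\xi_\lambda\,dt+G\,dW$ and $\xi_\lambda(0)=0$, with $F_0$ and $G$ fixed. For $0<t_0<T$,
\[
\liminf_{\lambda\to\infty}\Big(\E\sup_{t\le T}|v^T\xi_\lambda(t)|-\E|\xi_\lambda(t_0)|_\Omega\Big)\ge0.
\]
\item[(b)] Suppose that the nonzero eigenvalues $\pm i\omega_k$ of $\Omega$ are simple and the $\omega_k>0$ are rationally independent. Let $\Pi_k$ be the orthogonal projections onto the corresponding invariant planes. Then $|\xi|_\Omega\ge\sum_k\|\Pi_kv\|\,\|\Pi_k\xi\|$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Fix $U>0$ and take $\lambda\ge U/(T-t_0)$. Conditioning on the noise up to $t_0$ and using Jensen's inequality gives
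\[
\E\sup_{t\le T}|v^T\xi_\lambda(t)|\ge\E\sup_{0\le u\le U}|v^T\e^{(\Omega+F_0/\lambda)u}\xi_\lambda(t_0)|.
\]
Since $\|\e^{(\lambda\Omega+F_0)t}\|\le\e^{\|F_0\|t}$, the expectation $\E\|\xi_\lambda(t_0)\|$ is bounded in $\lambda$. Moreover $\e^{(\Omega+F_0/\lambda)u}\to\e^{\Omega u}$ uniformly on $[0,U]$. By Dini's theorem, $\sup_{0\le u\le U}|v^T\e^{\Omega u}\xi|\to|\xi|_\Omega$ as $U\to\infty$, uniformly for $\|\xi\|=1$. Let first $\lambda\to\infty$ and then $U\to\infty$.

(b) The function $v^T\e^{\Omega u}\xi$ is a constant plus $\sum_k\|\Pi_kv\|\|\Pi_k\xi\|\cos(\omega_ku+\varphi_k)$, for some phases $\varphi_k$. By Kronecker's theorem, the points $(\omega_ku)_k$, $u\ge0$, are dense modulo $2\pi$. So all cosines can be made simultaneously close to $1$, or to $-1$. We choose the sign of the constant.
\end{proof}

We also need a lower bound for the amplitudes. Let $d\xi=F\xi\,dt+G\,dW$ and $\xi(0)=0$, where $F\Sigma+\Sigma F^T=-GG^T\le-\gamma\Sigma$ for a positive diagonal $\Sigma$. The covariance of $\xi(t)$ is $\Sigma-\e^{Ft}\Sigma\e^{F^Tt}$, which lies between $(1-\e^{-\gamma t})\Sigma$ and $\Sigma$. Since $\xi(t)$ is Gaussian and $2(1-\e^{-1/4})/\pi>1/9$,
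\begin{equation}\label{ampl}
\E|e_i^T\xi(t_0)|\ge\tfrac13\sqrt{\sigma_i}\qquad\text{if }\gamma t_0=\tfrac14.
\end{equation}

\section{Worst-case examples for MOR}\label{sec:sharp}

Fix one of the two methods, an order $r\ge1$, numbers $s_1\ge\dots\ge s_\ell>0$, $\tau,T>0$, $q>2$ and $\mu\in[0,\infty]$. Let $\mathcal K$ be the class of all systems (\ref{sys}) together with their noise, with any numbers of inputs and outputs, such that $P,Q>0$, $r<n\le r+\ell$ and
\[
\sigma_r>\sigma_{r+1},\qquad\sigma_{r+j}\le s_j\ \ (1\le j\le\ell),\qquad|\tr A|,|\tr A_r|\le\tau,\qquad\mu_q\le\mu.
\]
Put $\theta=s_1$ for BT and $\theta=\sum_js_j$ for SPA. Let $\Psi_{\mathcal K}$ be the value of $\Psi(\theta)$ with $\sigma_{r+j}$ replaced by $s_j$ (zero for $j>\ell$) and $\mu_q$ replaced by $\mu$.

\begin{thm}\label{thm:sharp}
For both BT and SPA,
\[
\kappa\,\Psi_{\mathcal K}\le\sup_{\mathcal K}\ \E\sup_{t\in[0,T]}\|y(t)-y_r(t)\|\le\sup_{\mathcal K}\mathcal E_T\le\kappa_q\Psi_{\mathcal K}.
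\]
For SPA, in addition, $\sup_{\mathcal K}\epsilon=2\sqrt{2\tau}\sum_js_j$.
\end{thm}

\begin{proof}
The upper bounds follow from Theorems \ref{thm:bt} and \ref{thm:spa}. For the lower bounds we may assume that the $s_j$ are distinct, by decreasing them arbitrarily little.

It suffices to give examples with at most $r$ retained states, possibly none, and with both traces of modulus strictly below $\tau$. Indeed, we can append decoupled scalar systems with large HSVs, arbitrarily small damping, and their own outputs and independent Wiener inputs. These states are retained and do not change the error or $\mu_q$.

Write $\mathcal S$ for the supremum over $\mathcal K$ of the expected maximal error. We bound it from below by each term of $\Psi_{\mathcal K}$.

\emph{Step 1: the constant for SPA.} We have $\int_0^\infty(1-2u)^2\e^{-2u}du=\frac12$. So the last function in (\ref{kernel}) has $L^2$-norm $2\sqrt{2a}\,\theta$. By Fatou's lemma, $\sup_{\mathcal K}\epsilon\ge2\sqrt{2a}\,\theta$ for every $a<\tau$. This proves the last assertion.

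\emph{Step 2: the logarithm and the jumps.} Let $a=\tau/2$. For either method there is an example whose scalar error kernel satisfies
\[
h(t)\ge a\theta\qquad\text{for }0\le t\le\frac1{8a}.
\]
For SPA this follows from (\ref{kernel}). For BT take a single neglected state with $A=-a$ and $B=C=\sqrt{2as_1}$.

Let $M=W$, $\delta=\min\{T,1/(4\tau)\}$ and $N=\lfloor T/\delta\rfloor$. The errors at the times $0,\delta,\dots,N\delta$ are jointly Gaussian and centred. Their pairwise $L^2$-distances are at least $a\theta\sqrt\delta$, as one sees from the noise in the last interval of length $\delta$ before the later time. Sudakov's inequality \cite[Theorem 3.18]{lt} says that $N+1$ such variables with pairwise distances at least $\Delta$ have expected maximum at least $\kappa\Delta\sqrt{\log(N+1)}$. If $\delta=T$, then $\tau\delta\ge\log(1+\tau T)$. Otherwise $\tau\delta=\frac14$ and $N+1\ge1+\tau T$. In both cases
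\begin{equation}\label{lowlog}
\mathcal S\ge\kappa\,\theta\sqrt{\tau\log(1+\tau T)}.
\end{equation}

Next let $J=\min\{T^{1/2},\mu T^{1/q}\}$ and $M=J\tilde N+(1-J^2/T)^{1/2}W$, where $\tilde N$ is a compensated Poisson process of rate $1/T$ independent of $W$. Then $\mathcal Q_M=1$ and $\mu_q=JT^{-1/q}\le\mu$. With probability $1-\e^{-1}$ the process $\tilde N$ jumps in $[0,T]$, and the error then jumps by $h(0)J$. The maximal error is at least half of this. Hence $\mathcal S\ge\kappa\,\theta\tau J$.

\medskip
In the remaining steps $M=W$, and $N$ is an integer with $1\le N\le\tau T/2$. We put
\[
\gamma=\frac\tau{4N},\qquad t_0=\frac N\tau,\qquad
\Omega=\bigoplus_{k=1}^N\begin{pmatrix}0&\omega_k\\-\omega_k&0\end{pmatrix},
\]
where $0<\omega_1<\omega_1'<\dots<\omega_N<\omega_N'$ are rationally independent. Then $t_0<T$ and $\gamma t_0=\frac14$. The projection onto the $k$th pair of coordinates is $\Pi_k$.

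\emph{Step 3: the sum of squares.} Take $N=\lfloor\min\{\ell,\tau T\}/2\rfloor$. Since
\[
\sum_{j\le\tau T}s_j^2\le s_1^2\,1_{\{\tau T\ge1\}}+2V,\qquad V:=\sum_{k\le N}s_{2k}^2,
\]
and the first summand is covered by (\ref{lowlog}), it suffices to show $\mathcal S\ge\frac13\sqrt{\tau V}$ when $N\ge1$. Let $\Sigma=\diag(s_2,s_2,s_4,s_4,\dots,s_{2N},s_{2N})$ and $\beta_i=(\tau\sigma_i^3/(2V))^{1/2}$. Consider
\[
A=\lambda\Omega-\mathcal C(\beta)-\tfrac\gamma2I,\qquad B=C^T=[\beta,\sqrt\gamma\,\Sigma^{1/2}].
\]
As $\Omega$ commutes with $\Sigma$, this is a stable balanced system with Gramian $\Sigma$, and $|\tr A|=3\tau/4$. We neglect all of its states. The first component of the error is then $\beta^Tx$. Lemma \ref{lem:osc} and (\ref{ampl}) give
\[
\mathcal S\ge\sum_{k\le N}\|\Pi_k\beta\|\,\frac{\sqrt{s_{2k}}}3=\frac13\sqrt{\tau V}.
\]

\medskip
It remains to treat the term with $\min\{r,\tau T\}$. If this minimum is below two, it is at most $2\log(1+\tau T)$ and (\ref{lowlog}) suffices. Otherwise take $N=\lfloor\min\{r,\tau T\}/2\rfloor\ge\min\{r,\tau T\}/4$. We shall show $\mathcal S\ge\kappa\,\theta\sqrt{\tau N}$. Choose $c\in\R^{2N}$ with $\|\Pi_kc\|^2=\gamma/4$ for all $k$, so that $\|c\|^2=\tau/16$. Set
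\[
F=\lambda\Omega-\tfrac12(cc^T+\gamma I).
\]

\emph{Step 4: the retained states for BT.} By interlacing, the coefficients $\alpha_k$ in
\[
\prod_k\frac{z+\omega_k'^2}{z+\omega_k^2}=1+\sum_k\frac{\alpha_k}{z+\omega_k^2}
\]
are positive. Choose $g\in\R^{2N}$ with $\|\Pi_kg\|^2=\alpha_k$ and put
\[
\Omega'=\begin{pmatrix}\Omega&g\\-g^T&0\end{pmatrix},\qquad c'=\begin{pmatrix}c\\0\end{pmatrix}.
\]
The Schur complement formula gives $\det(zI-\Omega')=z\prod_k(z^2+\omega_k'^2)$. Define
\[
A=\lambda\Omega'-\tfrac12(c'c'^T+\gamma I),\qquad C=[c',\sqrt\gamma I]^T,\qquad P_\eta=s_1^2\diag\big((1+\eta)I_{2N},1\big).
\]
Then $A+A^T=-C^TC<0$ and $|\tr A|\le\tau/32+3\tau/8<\tau$. For fixed $\lambda$ and small $\eta>0$, the matrix $-(AP_\eta+P_\eta A^T)$ is positive definite. Let $B$ be its square root.

This system has Gramians $P_\eta$ and $I$. Its HSVs are $s_1\sqrt{1+\eta}$, with multiplicity $2N$, and $s_1$. It is balanced by a diagonal scaling. So BT of order $2N$ amounts to deleting the last coordinate, and $A_r=F$.

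Let $\eta\to0$. Then $B\to s_1(c'c'^T+\gamma I)^{1/2}$, which does not depend on $\lambda$. In the limit $B_1B_1^T=-s_1^2(F+F^T)$, so (\ref{ampl}) applies to $x_r$ with $\Sigma=s_1^2I$. We use Lemma \ref{lem:osc} for the state $(x,x_r)$, the matrix $\diag(\Omega',\Omega)$ and the vector $(c',-c)$. Keeping only the planes that belong to $x_r$, we obtain
\[
\mathcal S\ge\sum_{k\le N}\|\Pi_kc\|\,\frac{s_1}3=\frac{s_1\sqrt{\tau N}}{12}.
\]

\emph{Step 5: the retained states for SPA.} We use (\ref{family}) with $d=2N$ and the above $F$, $c$, $\gamma$. Here $|\tr F|=9\tau/32$. In the limit $\eta\to0$, the first component of the error is $\sqrt R\,c^T(\xi-\rho x_r)$, where
\[
d\xi=F\xi\,dt+B_1\,dW,\qquad dx_r=\bar Ax_r\,dt+B_1\,dW,\qquad\xi(0)=x_r(0)=0.
\]
The difference $w=\xi-x_r$ solves $\dot w=\bar Aw-\frac12(1-\rho^2)cc^T\xi$. Since $\bar A+\bar A^T\le-\rho^2cc^T$,
\[
\frac d{dt}\|w\|^2\le-\rho^2(c^Tw)^2+(1-\rho^2)|c^Tw||c^T\xi|\le\frac{(1-\rho)^2}{\rho^2}(c^T\xi)^2.
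\]
The covariance of $\xi(t)$ is at most $RI$. Therefore
\[
\rho^2\,\E\|w(t_0)\|^2\le(1-\rho)^2t_0R\|c\|^2=(1-\rho)^2RN/16.
\]
Now $\xi-\rho x_r=(1-\rho)\xi+\rho w$. By (\ref{ampl}) and the Cauchy--Schwarz inequality,
\[
\sum_{k\le N}\E\big\|\Pi_k\big(\xi(t_0)-\rho x_r(t_0)\big)\big\|\ge(1-\rho)N\sqrt R\,\Big(\frac13-\frac14\Big).
\]
Apply Lemma \ref{lem:osc}(a) to the state $(\xi,x_r)$, the matrix $\diag(\Omega,\Omega)$ and the vector $\sqrt R\,(c,-\rho c)$. The resulting seminorm is $\sqrt R\sup_{u\ge0}|c^T\e^{\Omega u}(\xi-\rho x_r)|$, to which part (b) applies. This gives
\[
\mathcal S\ge\sqrt R\cdot\frac{\sqrt\gamma}2\cdot\frac{(1-\rho)N\sqrt R}{12}=\frac{R(1-\rho)\sqrt{\tau N}}{48}.
\]
Letting $R\to\infty$ yields $\mathcal S\ge\theta\sqrt{\tau N}/24$, which completes the proof.
\end{proof}

Theorem \ref{thm:sharp} separates the two methods. Let $s_1=\dots=s_\ell=\sigma$ and $\tau T\ge r+\ell$. The worst-case maximal errors then have the following orders.
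\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Noise&BT&SPA\\
\hline\hline
Wiener&$\sigma\sqrt{\tau(r+\ell+\log(\tau T))}$&$\ell\sigma\sqrt{\tau(r+\log(\tau T))}$\\
Square integrable L\'evy&$\sigma\tau\sqrt T$&$\ell\sigma\tau\sqrt T$\\
\hline
\end{tabular}
\end{center}
A long tail of comparable HSVs can thus cost much more for SPA than for BT. This is consistent with the experiments in \cite{rf}, where BT was more accurate. It does not rank the methods for each individual system.

\section{Conclusions}

For stable linear systems with additive square integrable L\'evy noise and zero initial state, we have bounded the expected maximum of the reduction error over a time interval. The general bound applies to every stable ROM. For BT and SPA it leads to a priori bounds that require no Sylvester equation, and explicit examples show that each term is needed in the worst case. For SPA we also obtained the exact worst-case value of the bound of Redmann and Freitag. The constants in the maximal bounds have not been optimised, and we have not shown sharpness for a fixed number of inputs and outputs.

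\appendix

\section{A Fuk--Nagaev inequality for L\'evy integrals}

We use \cite[Theorem 4]{el} (numbering of the arXiv version) with its parameters $\eta=\delta=1$. Let $Z_1,\dots,Z_k$ be independent mean zero random variables in a separable Banach space, with finite moments of order $q>2$, and let $X=\sum_iZ_i$. Suppose that $\E f(X)^2\le\Lambda$ for all linear functionals $f$ of norm at most one, where $\Lambda>0$. Then
\begin{equation}\label{el}
\Prob\big(\|X\|\ge2\E\|X\|+u\big)\le\e^{-u^2/(3\Lambda)}+\kappa_qu^{-q}\sum_i\E\|Z_i\|^q,\qquad u>0.
\end{equation}

\begin{prop}\label{prop:fn}
Let $q>2$ and $\mu_q<\infty$. Let $H$ be a bounded measurable function on $[0,T]$ whose values are linear maps from $\R^m$ into a finite dimensional normed space. Put $X=\int_0^TH(s)\,dM(s)$ and let $\Lambda$ be as above. Then for $u>0$,
\[
\Prob\big(\|X\|\ge2\E\|X\|+u\big)\le\e^{-u^2/(3\Lambda)}+\kappa_qu^{-q}\int_0^T\!\!\int\|H(s)z\|^q\,\nu(dz)\,ds.
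\]
\end{prop}

\begin{proof}
The vector $X$ is infinitely divisible with mean zero. Away from the origin, its L\'evy measure $\nu_X$ is the image of $ds\otimes\nu$ under $(s,z)\mapsto H(s)z$. Let $Y$ be a L\'evy process such that $Y(1)$ has the law of $X$. We apply (\ref{el}) to the increments of $Y$ over $k$ intervals of length $1/k$. It then suffices to show that
\begin{equation}\label{smalltime}
\limsup_{t\to0}t^{-1}\E\|Y(t)\|^q\le\int\|x\|^q\,\nu_X(dx).
\end{equation}

For $a>0$ write $Y=Y'+Y''$, where $Y''$ is the compensated compound Poisson process of the jumps with norm above $a$. Conditioning on the number of jumps shows that
\[
t^{-1}\E\|Y''(t)\|^q\to\int_{\|x\|>a}\|x\|^q\,\nu_X(dx)\qquad(t\to0).
\]
Kunita's inequality \cite[Theorem 4.4.23]{applebaum} and the scaling of the Gaussian part give
\[
\E\|Y'(t)\|^q\le K\Big(t^{q/2}+t\int_{\|x\|\le a}\|x\|^q\,\nu_X(dx)\Big),
\]
where $K$ may depend on $q$, $Y$ and the space, but not on $a$ or $t$. Combine the two parts by Minkowski's inequality, and let first $t\to0$ and then $a\to0$. This gives (\ref{smalltime}).
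\end{proof}

\section{Proof of Lemma \ref{lem:bt}}\label{app:bt}

Multiplying $B$ and $C$ by $\sigma_{r+1}^{-1/2}$, we may assume $\sigma_{r+1}=1$. Put
\[
F=\Sigma^{-1/2}A\Sigma^{1/2},\qquad b=\Sigma^{-1/2}B,\qquad c=\Sigma^{-1/2}C^T,\qquad\mathcal L(X)=-(F^TX+XF).
\]
Then $\mathcal L(I)=bb^T$ and $\mathcal L(\Sigma^2)=\Sigma cc^T\Sigma$. By (\ref{rows}), $\|b\|_F^2=\|c\|_F^2=2|\tr A|$. Let
\[
z(t)=\e^{Ft}b-\begin{pmatrix}\e^{F_{11}t}b_1\\0\end{pmatrix},\qquad Z=\int_0^\infty z(t)z(t)^Tdt.
\]
The two terms of $z$ have Gramians $I$ and $\diag(I_r,0)$, so $0\le Z\le4I$. Since $h=c^T\Sigma z$, we have $\epsilon^2=\tr(\mathcal L(\Sigma^2)Z)$.

If $X=\diag(X_1,0)$ with a symmetric $X_1\in\R^{r\times r}$, then $X\dot z=XFz$ and $Xz(0)=0$. Hence
\[
\tr(\mathcal L(X)Z)=-\int_0^\infty\frac d{dt}\tr(z^TXz)\,dt=0.
\]
We may therefore change the first $r$ diagonal entries of $\Sigma^2$ in the formula for $\epsilon^2$. Fix a real function $g\in C_c^\infty(\R)$ with $g(u)=1/u-1$ on $[\frac12,1]$, and put $Y=(I+\Sigma^2)^{-1}$. The diagonal matrices $g(Y)$ and $\Sigma^2$ agree in their last $n-r$ entries. Thus
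\begin{equation}\label{nuc}
\epsilon^2=\tr\big(\mathcal L(g(Y))Z\big)\le4\|\mathcal L(g(Y))\|_1.
\end{equation}

With $[X,F]=XF-FX$ we have $\mathcal L(X)=bb^TX-[X,F]$. In particular,
\[
[Y,F]=-Y[\Sigma^2,F]Y=Y\Sigma cc^T\Sigma Y-Ybb^T\Sigma^2Y.
\]
The matrices $Y$, $\Sigma Y$ and $\Sigma^2Y$ are contractions, so $\|[Y,F]\|_1\le4|\tr A|$.

We finish with a standard argument for operator Lipschitz functions, see \cite{ap}. Write $g(u)=\int\hat g(t)\e^{itu}dt$. The identity
\[
[\e^{itY},F]=i\int_0^t\e^{isY}[Y,F]\e^{i(t-s)Y}ds
\]
gives $\|[g(Y),F]\|_1\le\|[Y,F]\|_1\int|t\hat g(t)|\,dt$. Consequently
\[
\|\mathcal L(g(Y))\|_1\le\Big(2\sup|g|+4\int|t\hat g(t)|\,dt\Big)|\tr A|.
\]
Since $g$ is fixed, (\ref{nuc}) proves the lemma.\qed

\begin{thebibliography}{99}

\bibitem{ap}
A.~B. Aleksandrov and V.~V. Peller.
Operator Lipschitz functions.
\emph{Russian Math. Surveys}, 71:605--702, 2016.

\bibitem{antoulas}
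A.~C. Antoulas.
\emph{Approximation of Large-Scale Dynamical Systems}.
SIAM, 2005.

\bibitem{applebaum}
D.~Applebaum.
\emph{L\'evy Processes and Stochastic Calculus}.
Cambridge University Press, 2nd edition, 2009.

\bibitem{bgm}
C.~Beattie, S.~Gugercin, and V.~Mehrmann.
Model reduction for systems with inhomogeneous initial conditions.
\emph{Systems Control Lett.}, 99:99--106, 2017.

\bibitem{bhrr}
S.~Becker, C.~Hartmann, M.~Redmann, and L.~Richter.
Error bounds for model reduction of feedback-controlled linear stochastic dynamics on Hilbert spaces.
\emph{Stochastic Process. Appl.}, 149:107--141, 2022. arXiv:1912.06113.

\bibitem{dhq}
A.~Daraghmeh, C.~Hartmann, and N.~Qatanani.
Balanced model reduction of linear systems with nonzero initial conditions: singular perturbation approximation.
\emph{Appl. Math. Comput.}, 353:295--307, 2019.

\bibitem{el}
U.~Einmahl and D.~Li.
Characterization of LIL behavior in Banach space.
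\emph{Trans. Amer. Math. Soc.}, 360:6677--6693, 2008. arXiv:math/0608687.

\bibitem{gcp}
K.~Glover, R.~F. Curtain, and J.~R. Partington.
Realisation and approximation of linear infinite-dimensional systems with error bounds.
\emph{SIAM J. Control Optim.}, 26:863--898, 1988.

\bibitem{gp}
S.~E. Graversen and G.~Peskir.
Maximal inequalities for the Ornstein--Uhlenbeck process.
\emph{Proc. Amer. Math. Soc.}, 128:3035--3041, 2000.

\bibitem{hs}
E.~Hausenblas and J.~Seidler.
Stochastic convolutions driven by martingales: maximal inequalities and exponential integrability.
\emph{Stoch. Anal. Appl.}, 26:98--119, 2008.

\bibitem{lt}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}.
Springer, 1991.

\bibitem{spa}
Y.~Liu and B.~D.~O. Anderson.
Singular perturbation approximation of balanced systems.
\emph{Internat. J. Control}, 50:1379--1405, 1989.

\bibitem{moore}
B.~C. Moore.
Principal component analysis in linear systems: controllability, observability, and model reduction.
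\emph{IEEE Trans. Automat. Control}, 26:17--32, 1981.

\bibitem{ober}
R.~J. Ober.
Balanced realizations: canonical form, parametrization, model reduction.
\emph{Internat. J. Control}, 46:643--670, 1987.

\bibitem{redmann}
M.~Redmann.
A new type of singular perturbation approximation for stochastic bilinear systems.
arXiv:1903.11600, 2019.

\bibitem{rf}
M.~Redmann and M.~A. Freitag.
Balanced truncation and singular perturbation approximation model order reduction for stochastically controlled linear systems.
arXiv:1611.05494, 2016. Published as: Balanced model order reduction for linear random dynamical systems driven by L\'evy noise.
\emph{J. Comput. Dyn.}, 5:33--59, 2018.

\bibitem{rf2}
M.~Redmann and M.~A. Freitag.
Optimization based model order reduction for stochastic systems.
\emph{Appl. Math. Comput.}, 398:125783, 2021.

\bibitem{sv}
C.~Schr\"oder and M.~Voigt.
Balanced truncation model reduction with a priori error bounds for LTI systems with nonzero initial value.
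arXiv:2006.02495, 2020.

\end{thebibliography}

\end{document}
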